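# THE MINIMAX CONSTANT IN THE LAW OF THE ITERATED LOGARITHM FOR WEIGHTED MULTIVARIATE DISTRIBUTION FUNCTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the constant in Einmahl's (1987) law of the iterated logarithm can be lowered, in the worst case over densities on $[0,1]^d$ bounded away from zero and infinity, by replacing the empirical distribution function with another estimator. It cannot if $d\ge3$, the weight parameter $\nu\in[0,\frac12]$ is positive and the estimator is itself a distribution function. If $d\le2$, or $\nu=0$, or the estimator is unrestricted, we also determine the best constant. It is then strictly smaller than Einmahl's for every $\nu<\frac12$.

**Keywords:** almost sure minimax bounds, laws of the iterated logarithm, proper estimators, weighted empirical processes.

## 1. Introduction and main results

Let $X_1,X_2,\dots$ be i.i.d. with distribution function (d.f.) $F$ on $[0,1]^d$, and let $F_n$ be the empirical d.f. of the first $n$ observations. Throughout, $F$ belongs to the class $\mathcal F$ of d.f.'s with a density bounded away from $0$ and $\infty$. An *estimator* is a sequence $G=(G_n)$, where $G_n(t)$ is a Borel function of $(t,X_1,\dots,X_n)$. It is *proper* if each $G_n$ is always the d.f. of a finite measure on $[0,1]^d$.

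Put $L_n=\log\log n$. For $\nu\in[0,\frac12]$ and $c\in(0,\infty)$ define

$$\Lambda_{\nu,c}(G,F)=\limsup_{n\to\infty}\ \sup_{F(t)\ge cL_n/n}\frac{n^\nu|G_n(t)-F(t)|}{L_n^\nu F(t)^{1-\nu}}.\tag{1.1}$$

Building on Csáki (1977), Wellner (1978) and Alexander (1987), Einmahl (1987) showed that for $G=(F_n)$ and uniform $F$ this quantity is almost surely equal to

$$K_{\nu,c}=\max\Big(c^\nu(\beta_{c/d}-1),\ (2(d+1))^{1/2}1_{\{1/2\}}(\nu)\Big).\tag{1.2}$$

Here $\beta_\sigma>1$ solves $\beta(\log\beta-1)+1=1/\sigma$. To measure how far this constant can be improved, let $R_{\nu,c}(G)$ be the least $r\le\infty$ such that $\Lambda_{\nu,c}(G,F)\le r$ a.s. for every $F\in\mathcal F$. We shall see that $R_{\nu,c}((F_n))=K_{\nu,c}$ in all dimensions.

The classical optimality results for $F_n$ do not decide the question. Dvoretzky, Kiefer and Wolfowitz (1956) and Kiefer and Wolfowitz (1959) proved asymptotic minimaxity on the scale of weak convergence. Cohen and Kuo (1985) and Brown (1988) studied admissibility for quadratic losses and fixed $n$. Closer to our problem, Farrell (1964) and Duchi and Haque (2024) showed that an iterated logarithm is unavoidable in time-uniform inference on a real parameter. Here the supremum also reaches sets containing only about $L_n$ observations, and the exact answer turns out to depend on both properness and dimension.

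**Theorem 1.** *Let $d\ge3$, $\nu\in(0,\frac12]$ and $c\in(0,\infty)$. For every proper estimator $G$ and every $\lambda<K_{\nu,c}$ there is an $F\in\mathcal F$ with $\Lambda_{\nu,c}(G,F)\ge\lambda$ a.s. Moreover,*

$$\min_{G\text{ proper}}R_{\nu,c}(G)=R_{\nu,c}((F_n))=K_{\nu,c}.\tag{1.3}$$

For the remaining cases write

$$I(x,m)=x\log(x/m)-x+m,\qquad x\ge0,\ m>0,$$

so that $I(c\beta_{c/d},c)=d$. For $x>0$ let $m_-(x)<m_+(x)$ be the two roots of $I(x,m)=d$. Put $m_-(0)=0$, $m_+(0)=d$ and $\underline m(x)=\max(m_-(x),c)$. Define

$$\rho_{\nu,c}=\sup_{x>0}\frac{m_+(x)-\underline m(x)}{m_+(x)^{1-\nu}+\underline m(x)^{1-\nu}}\quad(\nu<\tfrac12),\qquad \rho_{1/2,c}=(2(d+1))^{1/2}.\tag{1.4}$$

**Theorem 2.** *Let $d\in\mathbb N$, $\nu\in[0,\frac12]$ and $c\in(0,\infty)$. For every estimator $G$ and every $\lambda<\rho_{\nu,c}$ there is an $F\in\mathcal F$ with $\Lambda_{\nu,c}(G,F)\ge\lambda$ a.s. Some estimator has $R_{\nu,c}(G)=\rho_{\nu,c}$, and it can be chosen proper if $d\le2$ or $\nu=0$. For $\nu<\frac12$,*

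$$\rho_{\nu,c}\le(2d)^{1/2}c^{\nu-1/2}<K_{\nu,c}.\tag{1.5}$$

Together the theorems give the minimum of $R_{\nu,c}$, with and without properness, for all $d$, $\nu$ and $c$.

**Corollary 1.1.** *For $0<\nu<\frac12$, $(F_n)$ minimizes $R_{\nu,c}$ among proper estimators if and only if $d\ge3$. It minimizes $R_{\nu,c}$ among all estimators if and only if $\nu=\frac12$ and $c^{1/2}(\beta_{c/d}-1)\le(2(d+1))^{1/2}$.*

The next two corollaries involve the estimator

$$F_n^*=\big(F_n-dL_n/(3n)\big)^+,$$

which is proper for $d\le2$. The first shows that the change at $d=3$ also occurs for $\nu=0$, once the relative error is required to vanish as $c\to\infty$.

**Corollary 1.2.** *If $d\ge3$, $G$ is proper and $R_{0,c}(G)\to0$ as $c\to\infty$, then $R_{0,c}(G)\ge\beta_{c/d}-1$ for every $c$. In contrast, $R_{0,c}(F^*)\le(2d/c)^{1/2}<\beta_{c/d}-1$ for all $c$ and $d$.*

For $F_n$ the cut-off in (1.1) is indispensable; see Einmahl and Mason (1985) for the behaviour without it. Let $R_{1/2,0}$ be defined as before, with the supremum taken over $\{F(t)>0\}$.

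**Corollary 1.3.** *For every $d$ we have $R_{1/2,0}(F^*)=(2(d+1))^{1/2}$. A proper estimator with $R_{1/2,0}(G)<\infty$ exists if and only if $d\le2$.*

**Remarks.** The $F$ in the lower bounds depends on $G$, as it must, but not on $n$. The bounds on its density depend only on $d,\nu,c,\lambda$. Nothing is claimed for a subclass of $\mathcal F$ with prescribed bounds, or for continuous densities.

Several ingredients are borrowed. Counting about $(\log n)^{d-1}$ disjoint rectangles is the idea of Einmahl's lower bound. Randomizing to obtain a single bad distribution is familiar from work such as Antos and Lugosi (1998), and a reduction to an infinite sequence of tests appears in Duchi and Haque (2024). The first expression in (1.4) is a two-point modulus in the spirit of Donoho and Liu (1991). Theorem 1 lies beyond that two-point bound and rests on Inequality 2.1 below. The coding of intervals by points used there is standard in computational geometry, where dyadic configurations also yield lower bounds (Pach and Tardos, 2013).

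## 2. Inequalities

This section contains the deterministic part of the argument. Inequalities between vectors are meant coordinatewise.

Let $J\in\mathbb N$, let $N$ be a multiple of $2^J$, and put $U=\{\frac12,\frac32,\dots,N-\frac12\}$. For an integer $0<b<N$ let $j(b)$ be the largest $j\le J+1$ such that $2^{j-1}$ divides $b$.

**Inequality 2.1.** *Let $\Gamma$ be the d.f. of a finite measure on $\mathbb R^3$. Put $\Gamma_0=0$ and $\Gamma_j=\Gamma(j,N,0)$ for $j\ge1$. Then*

$$\sum_{u\in U}\Gamma(J,u,-u)\le\sum_{j=1}^J2^{j-1}(\Gamma_j-\Gamma_{j-1})+\sum_{b=1}^{N-1}2^{j(b)-1}\Gamma(j(b),b,-b).\tag{2.1}$$

**Proof.** By integration it is enough to consider a unit mass at a point $y$ for which the left side is positive. Then $y\le(J,N,0)$, and the left side is the number of points of $U$ in the interval $Y=[y_2,-y_3]$. Let $j\ge1$ be minimal with $y_1\le j$. The first sum on the right equals $2^{j-1}$.

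The multiples of $2^{j-1}$ cut $(0,N)$ into pieces, each containing $2^{j-1}$ points of $U$. If $Y$ contains $r$ cut points, it meets at most $r+1$ pieces, so the left side is at most $(r+1)2^{j-1}$. Each of these cut points $b$ has $j(b)\ge j$, and hence contributes at least $2^{j-1}$ to the last sum. $\square$

The next lemma gives a configuration on which a measure cannot be too small on all the sparse orthants while being roughly correct on the large ones. Call $A,T\subset\mathbb R^d$ *separated* if $p_i\ne t_i$ for all $p\in A$, $t\in T$ and $i\le d$.

**Lemma 2.2.** *Let $d\ge3$, $\eta>0$, and let $\omega:\mathbb N\to(0,\infty)$ satisfy $\omega(r)/r\to0$. There are finite separated sets $A,T\subset(0,1)^d$, with $\kappa(t):=\#\{p\in A:p\le t\}\ge1$ on $T$, having the following property. If the d.f. $\Gamma$ of a finite measure on $\mathbb R^d$ satisfies*

$$|\Gamma(t)-\kappa(t)|\le\omega(\kappa(t))\quad\text{for all }t\in T,\tag{2.2}$$

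*then $\Gamma(t)\ge1-\eta$ for some $t\in T$ with $\kappa(t)=1$.*

**Proof.** First let $d=3$. Let $T$ consist of the points at which $\Gamma$ is evaluated in (2.1). Let $A$ consist of $(J+\frac12,\frac14,-N+\frac14)$ and the points

$$\big(j-\tfrac12,\ l+\tfrac14,\ -l-2^j+\tfrac14\big),\qquad 1\le j\le J,\quad l=0,2^j,2\cdot2^j,\dots,N-2^j.$$

Each $u\in U$ lies in one open dyadic interval $(l,l+2^j)$ of each length, so $\kappa(J,u,-u)=J$. An integer $b$ lies in none of those with $j<j(b)$, so $\kappa(j(b),b,-b)=1$; the additional point of $A$ covers the case $j(b)=J+1$. Finally, $\kappa(j,N,0)=N(1-2^{-j})$ for $j\le J$.

For $j\le J$, exactly $N2^{-j}$ integers $b$ have $j(b)=j$, and fewer than $N2^{-J}$ have $j(b)=J+1$. Thus $\sum_b2^{j(b)-1}\le N(J/2+1)$. With $\omega_N=\max_{1\le j\le J}\omega(N(1-2^{-j}))$, (2.1) and (2.2) give

$$N(J-\omega(J))\le NJ/2+2^{J+1}\omega_N+N(J/2+1)\max_b\Gamma(j(b),b,-b).$$

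Since $\omega_N=o(N)$, the maximum is at least $1-\eta$ if first $J$ and then $N$ is chosen large.

For $d>3$, append coordinates $0$ to the points of $A$ and coordinates $1$ to those of $T$. In either case an increasing affine map of each coordinate moves both sets into $(0,1)^d$. $\square$

The other two inequalities supply the estimators.

**Inequality 2.3.** *If $I(x,m)\le d$, then*

$$|x-m|\le m(\beta_{m/d}-1),\qquad |(x-d/3)^+-m|\le(2dm)^{1/2}.\tag{2.3}$$

*The function $m^{1/2}(\beta_{m/d}-1)$ is decreasing, exceeds $(2d)^{1/2}$, and tends to $\infty$ as $m\downarrow0$.*

**Proof.** We have $I(m+zm,m)=\frac12mz^2\psi(z)$, where

$$\psi(z)=2\int_0^1(1-s)(1+sz)^{-1}ds$$

is strictly decreasing, $\psi(0)=1$ and $\psi(\infty)=0$. Replacing $z$ by $|z|$ does not increase $I$, which gives the first bound. The last assertion follows from $m(\beta_{m/d}-1)^2=2d/\psi(\beta_{m/d}-1)$.

The function $\tau^2/2-(1-\tau/3)(e^\tau-1-\tau)$ vanishes with its derivative at $0$. Its second derivative is $(1-(1-\tau)e^\tau)/3\ge0$, so it is nonnegative. Hence for $\tau<3$,

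$$d\ge I(x,m)\ge\tau(x-m)-m(e^\tau-1-\tau)\ge\tau(x-m)-\frac{m\tau^2}{2(1-\tau/3)}.$$

Taking $\tau=z/(1+z/3)$ with $z=\pm(2d/m)^{1/2}>-3$ gives $z(x-d/3-m)\le2d$. This proves the second bound from above for all $m$, and from below for $m>2d$. For $m\le2d$ the bound from below is trivial. $\square$

When $\nu<\frac12$ and $m_+(x)\ge c$, apply the second bound in (2.3) at $m_+(x)$ and at $\underline m(x)$. The triangle inequality and the last assertion of Inequality 2.3 then yield (1.5).

**Inequality 2.4.** *Let $0\le\nu<\frac12$ and $\rho=\rho_{\nu,c}$. There is a continuous, convex, nondecreasing $\phi:[0,\infty)\to[0,\infty)$ such that*

$$|\phi(x)-m|\le\rho m^{1-\nu}\quad\text{whenever } m\ge c,\ I(x,m)\le d.\tag{2.4}$$

*It is affine if $\nu=0$, and $\phi(x)-x$ is bounded if $\nu>0$.*

**Proof.** Put $\phi_1=m_+-\rho m_+^{1-\nu}$ and $\phi_2=\underline m+\rho\underline m^{1-\nu}$. By (1.4), $\phi_1\le\phi_2$. Both $(m-\rho m^{1-\nu})^+$ and $m+\rho m^{1-\nu}$ are nondecreasing in $m$, so every nonnegative $\phi$ between $\phi_1$ and $\phi_2$ satisfies (2.4).

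Let $\nu=0$. Since $I$ is jointly convex, $m_+$ is concave and $\underline m$ is convex. As $\rho\le1$, the function $\phi_1$ is concave and nonnegative, while $\phi_2$ is convex. An affine function separating them will do.

Let $\nu>0$. Write $h(a)=e^a-1-a$ and $\Phi(a)=h(a)^2/(a^2e^ah(-a))$. We first show that

$$\Phi\text{ is nondecreasing on }(0,\infty),\qquad\Phi(a)\ge\Phi(-a)\quad(a>0).\tag{2.5}$$

For $V(a)=h(a)/h(-a)$ we have $V(0+)=1$ and

$$(\log V)'(a)-\frac23=\frac{2(a\sinh a+a^2+4-4\cosh a)}{3h(a)h(-a)}\ge0,$$

since the bracket equals $\sum_{i\ge3}(2i-4)a^{2i}/(2i)!$. The function $h(a)/a^2=\int_0^1(1-s)e^{as}ds$ is log-convex, with logarithmic derivative $\frac13$ at $0$. Now (2.5) follows from $\Phi(a)=a^{-2}h(a)V(a)e^{-a}$ and $\Phi(a)/\Phi(-a)=V(a)^3e^{-2a}$.

Put $a=\log(x/m_-(x))$ and $a'=\log(m_+(x)/x)$. Then $h(-a)=h(a')=d/x$, so $a$ decreases in $x$ and $0<a'<a$. The function $\phi_2$ is constant up to $x_0=c\beta_{c/d}$. For $x>x_0$, implicit differentiation gives

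$$\phi_2'=\frac{1+f_1}{1+f_2},\qquad\phi_1'=\frac{1-\rho(1-\nu)m_+^{-\nu}}{1-(d\,\Phi(-a')/m_+)^{1/2}},$$

where $f_1=\rho(1-\nu)m_-^{-\nu}$ and $f_2=(d\,\Phi(a)/m_-)^{1/2}$. The last denominator equals $(1-e^{-a'})/a'>0$.

By (2.5), $f_2$ decreases and $f_1/f_2$ increases to $\infty$. Let $x_1\ge x_0$ be the first point at which $f_1\ge f_2$. On $(x_0,x_1)$ the derivative

$$\phi_2'=1-(1-f_1/f_2)\,\frac{f_2}{1+f_2}$$

is increasing and lies in $(0,1)$. For $x>x_1$ we have $\phi_2'\ge1$. There we also have $\phi_1'\le1$, because

$$\rho(1-\nu)m_+^{1/2-\nu}\ge\rho(1-\nu)m_-^{1/2-\nu}\ge(d\,\Phi(a))^{1/2}\ge(d\,\Phi(-a'))^{1/2}.$$

Take $\phi=\phi_2$ on $[0,x_1]$ and continue it with slope one. $\square$

## 3. Proofs of the main results

Only large $n$ matter. Write

$$x_n=nF_n/L_n,\qquad m_n=nF/L_n,\qquad y_n=nG_n/L_n,$$

so that the supremum in (1.1) is that of $|y_n-m_n|/m_n^{1-\nu}$ over $\{m_n\ge c\}$. Products of vectors are coordinatewise. For an integer vector $k$ put $\theta^k=(\theta^{k_1},\dots,\theta^{k_d})$ and $\|k\|=\sum k_i$, and let $|t|=\prod t_i$.

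The first lemma is a variant of the upper bounds of Einmahl (1987) and Alexander (1987), proved here in the form we need.

**Lemma 3.1.** *For $F\in\mathcal F$, almost surely,*

$$\limsup_{n}\sup_{0<m_n(t)\le B}I(x_n(t),m_n(t))\le d\quad\text{for all }B<\infty,\tag{3.1}$$

$$\lim_{B\to\infty}\limsup_n\sup_{m_n(t)\ge B}\frac{|x_n(t)-m_n(t)|}{m_n(t)^{1/2}}\le(2(d+1))^{1/2}.\tag{3.2}$$

**Proof.** Fix $\varepsilon\in(0,1)$ and put $n_j=\lceil\theta^{-j}\rceil$, $\theta\in(0,1)$. A pair $(n,t)$ with $n_{j-1}<n\le n_j$ and $|t|>0$ lies between two corners $(n_{j-1},\theta\cdot\theta^k)$ and $(n_j,\theta^k)$, $k\ge0$. Since $F\in\mathcal F$, we can take $\theta$ so near $1$ that, for large $j$, the values of $nF(t)$ at these corners differ by a factor at most $1+\varepsilon$. Note that $L_n\sim\log j$.

If $nF(t)\le j^{-d-1}$ and $F_n(t)>0$, then $|X_i|=O(j^{-d-1}/n_j)$ for some $i\le n_j$. The set $\{|t|\le a\}$ has volume $O(a\log^{d-1}(1/a))$, so this event has probability $O(j^{-2})$. Eventually, therefore, all such pairs have $x_n(t)=0$ and $I=m_n(t)=o(1)$.

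For the other pairs with $m_n(t)\le B$ we have $\|k\|=j+O(\log j)$, which leaves $O(j^{d-1}\log j)$ corners. A binomial variable $S$ satisfies Chernoff's bound $P(I(S,ES)\ge y)\le2e^{-y}$. By the Borel–Cantelli lemma, eventually $I(x',m')\le d+\varepsilon$ at all these corners, where $x'$ and $m'$ are the count and its mean divided by $L_n$. In particular $x'$ is bounded in terms of $B$ and $d$.

For $(x,m)=(x_n(t),m_n(t))$, use the upper corner if $x\ge m$ and the lower one otherwise. Then

$$I(x,m)\le I(x',m)=I(x',m')+x'\log(m'/m)+m-m'\le d+\varepsilon(1+x'+B).$$

This proves (3.1).

For (3.2), let the $X_i$ arrive at the times $S_i$ of an independent unit-rate Poisson process. Put $Z(s,t)=\#\{i:S_i\le s,\ X_i\le t\}-sF(t)$, so that

$$n(F_n(t)-F(t))=Z(S_n,t)+(S_n-n)F(t).$$

Doob's $L^2$ inequality, applied to $e^{\tau Z/2}$ in each coordinate in turn (Cairoli, 1970), gives $E\sup e^{\tau Z}\le4^{d+1}Ee^{\tau Z(s_0,t_0)}$, the supremum being over $(s,t)\le(s_0,t_0)$. Bernstein's bound therefore takes the form

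$$P\big(\sup|Z|\ge(2s_0F(t_0)y)^{1/2}+y/3\big)\le2\cdot4^{d+1}e^{-y}.$$

Take $s_0=n_{j+1}$, $t_0=\theta^k$ and $y=(d+1+\varepsilon)\log j$, for the $O(j^d)$ values of $k$ with $n_jF(\theta^k)\ge1$. These probabilities are summable. Also, eventually $|S_n-n|\le2(nL_n)^{1/2}$, and hence $S_n\le n_{j+1}$. On $\{m_n\ge B,\ F\le\varepsilon\}$ the limsup in (3.2) is thus at most

$$(1+\varepsilon)(2(d+1+\varepsilon))^{1/2}+(d+2)B^{-1/2}+2\varepsilon^{1/2}.$$

On $\{F\ge\varepsilon\}$ it is at most $2^{1/2}$. Indeed, by the compact law of the iterated logarithm (Kuelbs and Dudley, 1980), the sequence $(n/(2L_n))^{1/2}(F_n-F)$ is a.s. relatively compact in the supremum norm, and its limit points are bounded in absolute value by $F^{1/2}$. Let $B\to\infty$ and $\varepsilon\to0$. $\square$

**Proof of the upper bounds.** Let $\phi$ be continuous with $\phi(x)=\alpha x+O(1)$, and suppose that it satisfies (2.4) with some $r$ in place of $\rho$; here $\nu=\frac12$ is allowed. Taking $x=m\to\infty$ shows that $\alpha=1$ if $\nu>0$, and $|\alpha-1|\le r$ if $\nu=0$. For $G_n=n^{-1}L_n\phi(x_n)$ we obtain

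$$R_{\nu,c}(G)\le\max\big(r,(2(d+1))^{1/2}1_{\{1/2\}}(\nu)\big).\tag{3.3}$$

On $\{c\le m_n\le B\}$ this follows from (3.1) and compactness. On $\{m_n\ge B\}$ it follows, as $B\to\infty$, from (3.2) and

$$|\phi(x)-m|\le|\alpha-1|m+|\alpha||x-m|+O(1).$$

We use (3.3) three times.

- For $\phi(x)=x$, Inequality 2.3 allows $r=c^\nu(\beta_{c/d}-1)$. Thus $R_{\nu,c}((F_n))\le K_{\nu,c}$, with equality by (1.2).
- For $\phi(x)=(x-d/3)^+$, which gives $F^*$, it allows $r=(2d)^{1/2}c^{\nu-1/2}$. In particular $R_{1/2,c}(F^*)\le\rho_{1/2,c}$.
- For $\nu<\frac12$, the function in Inequality 2.4 gives $R_{\nu,c}(G)\le\rho_{\nu,c}$.

It remains to check properness. A nonnegative affine $\phi$ gives a multiple of the empirical measure plus an atom at the origin, in any dimension. Now let $\phi\ge0$ be continuous, convex and nondecreasing. For $d=1$ properness is clear. For $d=2$, the values of $x_n$ at the corners of a rectangle satisfy $x_{00}\le\min(x_{01},x_{10})$ and $x_{11}\ge x_{01}+x_{10}-x_{00}$. Hence

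$$\phi(x_{11})\ge\phi(x_{01}+x_{10}-x_{00})\ge\phi(x_{01})+\phi(x_{10})-\phi(x_{00}).$$

So $\phi(x_n)-\phi(0)$ is the d.f. of a finite measure, and $\phi(0)$ adds an atom at the origin. $\square$

For the lower bounds we choose $F$ at random. Let the *labels* $\xi_1,\xi_2,\dots$ be independent and uniform on a finite set $W$. Suppose they determine, measurably, a bounded function $g\ge1$ on $[0,1]^d$ with $\gamma=\int g>1$. Given the labels, let $\Pi$ be a Poisson process on $(0,\infty)\times[0,1]^d$ with intensity $g(t)\,ds\,dt$. Its spatial coordinates $X_1,X_2,\dots$, in order of arrival, are i.i.d. with density $g/\gamma$, and their d.f. $F$ belongs to $\mathcal F$.

Attach to the labels nondecreasing sample sizes $n(i)\to\infty$. Let $\mathcal G_i$ be generated by $\xi_1,\dots,\xi_{i-1}$ and by $\Pi$ up to time $n(i)$, and put

$$\pi_i=\min_{w\in W}P(\xi_i=w\mid\mathcal G_i).$$

**Lemma 3.2.** *Let $\hat\xi_i\in W$ be a measurable function of $\xi_1,\dots,\xi_{i-1},X_1,\dots,X_{n(i)}$. If $\sum\pi_i=\infty$ a.s., then for almost every fixed sequence of labels, a.s. $\hat\xi_i=\xi_i$ infinitely often.*

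**Proof.** Replace $\hat\xi_i$ by a fixed element of $W$ whenever fewer than $n(i)$ points have arrived by time $n(i)$. As $\gamma>1$, this changes only finitely many terms a.s., and it makes $\hat\xi_i$ measurable with respect to $\mathcal G_i$. The event $\{\hat\xi_i=\xi_i\}$ then belongs to $\mathcal G_{i+1}$ and has conditional probability at least $\pi_i$ given $\mathcal G_i$. Apply Lévy's conditional Borel–Cantelli lemma and Fubini's theorem. $\square$

We shall always take $\hat\xi_i$ to be a label under which the estimator makes a large error.

**Lemma 3.3.** *Let $A,T\subset(0,1)^d$ be finite and separated, and let $W\subset(0,\infty)^A$ be finite. Put $w(t)=\sum_{p\le t}w_p$ and $\mathcal M=\{w(t):w\in W,\ t\in T\}$. Let $q$ be a function on $\mathcal M$ and $G$ an estimator. Assume:*

*(a) for some $x>0$, $\ \sum_{p\in A}I(x,w_p)<d$ for all $w\in W$;*

*(b) for every $n$, every sample and every $z\in(0,1)^d$ there are $w\in W$ and $t\in T$ with $|y_n(zt)-w(t)|>q(w(t))$.*

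*Then for each $\varepsilon>0$ there is an $F\in\mathcal F$ such that a.s., for infinitely many $n$, some $s\in[0,1]^d$ and $m\in\mathcal M$ satisfy*

$$|m_n(s)-m|\le\varepsilon,\qquad|y_n(s)-m|>q(m).\tag{3.4}$$

*In particular, if $q(m)=\lambda m^{1-\nu}$ and $\min\mathcal M>c$, then for each $\lambda'<\lambda$ some $F\in\mathcal F$ has $\Lambda_{\nu,c}(G,F)\ge\lambda'$ a.s.*

**Proof.** Take disjoint closed cubes $B_p\subset(0,1)^d$ of common volume $v$, centred at the points $p\in A$. Make them so small that each is contained in, or disjoint from, each $[0,t]$, $t\in T$. Choose $H$ large, with all $Hw_p>v$, and then $\theta$ small, with all $B_p\subset(\theta,1)^d$.

Give each $k\in\mathbb N^d$ a label $w^k\in W$. Put $g=Hw^k_p/v$ on $\theta^kB_p$, and $g=1$ elsewhere. The cubes with index $k'$ meet $[0,\theta^kt]$ only if $k'\ge k$. With $\bar w=\max_w\sum_pw_p$, it follows for $t\in T$ that

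$$0\le\frac1{H\theta^{\|k\|}}\int_{[0,\theta^kt]}g-w^k(t)\le\frac1H+\bar w\big((1-\theta)^{-d}-1\big).$$

Moreover $1<\gamma\le1+H\bar w(\theta/(1-\theta))^d$.

Order the labels by $j=\|k\|$ and attach the sample size $n_j=\lceil(H\theta^j)^{-1}\log j\rceil$. Then $L_{n_j}\sim\log j$. If $H$ is large enough and then $\theta$ small enough, we have for all large $j$

$$|m_{n_j}(\theta^kt)-w^k(t)|\le\varepsilon,\qquad\|k\|=j,\ t\in T.\tag{3.5}$$

Let $N^k_p$ be the number of points of $\Pi$ in $(0,n_j]\times\theta^kB_p$. The conditional law of $w^k$ given $\mathcal G_k$ depends only on $(N^k_p)_{p\in A}$, so the $\pi_k$ are independent. Given $w^k=w$, these counts are independent Poisson variables with means $(w_p+o(1))\log j$. By Stirling's formula,

$$E\pi_k\ge\min_wP\big(w^k=w,\ N_p^k=\lfloor x\log j\rfloor\text{ for all }p\big)=j^{-\max_w\sum_pI(x,w_p)+o(1)}.$$

There are $\binom{j-1}{d-1}$ indices with $\|k\|=j$, so (a) gives $\sum E\pi_k=\infty$. Being independent and bounded, the $\pi_k$ have infinite sum a.s.

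Let $\hat w^k$ be the first $w$ provided by (b) for $n=n_j$ and $z=\theta^k$. Lemma 3.2 and (3.5) give (3.4). The last assertion follows on taking $\varepsilon$ small, since $\mathcal M$ is finite. $\square$

**Proof of Theorem 2.** Only the lower bound remains. First let $\nu<\frac12$ and $0<\lambda<\rho_{\nu,c}$. By (1.4) there are $x>0$ and $c<m<m'$ with $I(x,m)<d$, $I(x,m')<d$ and

$$m'-m>\lambda\big(m^{1-\nu}+(m')^{1-\nu}\big).$$

Apply Lemma 3.3 with $A=\{p\}$, $T=\{t\}$, $p<t$, $W=\{m,m'\}$ and $q(u)=\lambda u^{1-\nu}$. Condition (b) holds by the triangle inequality.

Now let $\nu=\frac12$ and $0<\lambda<(2(d+1))^{1/2}$. Fix a small $\varepsilon>0$ and then a small $\theta>0$. For $k\in\mathbb N^d$ let $C_k=\theta^k(\theta,1]^d$, with volume $v_k=(1-\theta)^d\theta^{\|k\|}$. For $j\ge j_0$ and $k\in\{1,\dots,j\}^d$ put

$$n_j=j^j,\qquad\mu_{jk}=n_jv_k,\qquad\delta_{jk}=\lambda(\log j/\mu_{jk})^{1/2}.$$

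Uniformly in $k$, the number $\mu_{jk}$ grows faster than exponentially in $j$, and

$$\sum_{i>j}\delta_{ik}=O(j^{-1/2}\delta_{jk}).\tag{3.6}$$

Take labels $\xi_{jk}\in\{-1,1\}$, ordered by $j$ and with sample sizes $n_j$, and set

$$g=1+\varepsilon+\sum_{j,k}\xi_{jk}\delta_{jk}1_{C_k}.$$

For large $j_0$ we have $1<g<1+2\varepsilon$.

Let $g_j$ be $g$ without the terms of level $j$ and higher, and let $F^{(j)}$ have density proportional to $g_j$. Then

$$\gamma\big(F(\theta^k)-F^{(j)}(\theta^k)\big)=\int_{[0,\theta^k]}(g-g_j)-F^{(j)}(\theta^k)\int(g-g_j).$$

Put $\sigma_{jk}=\delta_{jk}v_k=\lambda(v_k\log j/n_j)^{1/2}$. Summing geometric series, we see that the first integral differs from $\xi_{jk}\sigma_{jk}$ by at most $((1-\theta^{1/2})^{-d}-1+o(1))\sigma_{jk}$. The second term is $O(\theta^{d/2}\sigma_{jk})$, since $F^{(j)}(\theta^k)\le2v_k^{1/2}$. For small $\theta$ and large $j$, therefore,

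$$\xi_{jk}\big(F(\theta^k)-F^{(j)}(\theta^k)\big)\ge(1-3\varepsilon)\sigma_{jk},\qquad v_k/2\le F(\theta^k)\le(1+3\varepsilon)v_k.$$

Put $\hat\xi_{jk}=1$ if $G_{n_j}(\theta^k)\le F^{(j)}(\theta^k)$, and $\hat\xi_{jk}=-1$ otherwise. If $\hat\xi_{jk}=\xi_{jk}$ infinitely often, then

$$\Lambda_{1/2,c}(G,F)\ge\lambda(1-3\varepsilon)(1+3\varepsilon)^{-1/2}.$$

By Lemma 3.2 it now suffices to show that $\sum\pi_{jk}=\infty$ a.s.

We drop the indices from $\mu$ and $\delta$. Let $N_{jk}$ count the points of $\Pi$ in $(0,n_j]\times C_k$, let $b_{jk}$ be the value of $g_j$ on $C_k$, and put

$$D_{jk}=\{|N_{jk}-b_{jk}\mu|\le2\mu^{1/2}\}\in\mathcal G_{jk}.$$

Given all other labels, $g=b+\xi_{jk}\delta$ on $C_k$, where $b=b_{jk}+O(j^{-1/2}\delta)$ by (3.6). The log-likelihood ratio of the two values of $\xi_{jk}$, up to time $n_j$, is

$$N_{jk}\log\frac{b+\delta}{b-\delta}-2\delta\mu=\frac{2\delta}b(N_{jk}-b\mu)+O(N_{jk}\delta^3).$$

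On $D_{jk}$ this is $O((\log j)^{1/2})$, uniformly in the other labels. Hence $\pi_{jk}\ge j^{-o(1)}1_{D_{jk}}$.

Now condition on all labels. Write $N_{jk}-EN_{jk}=Z'_{jk}+Z''_{jk}$, the centred counts before and after time $n_{j-1}$. The variance of $Z'_{jk}$ is at most $2\mu/j$, so Bernstein's inequality gives $P(|Z'_{jk}|>\mu^{1/2})\le2e^{-j/5}$ for large $j$. Thus a.s., apart from finitely many $(j,k)$, the event $D_{jk}$ occurs whenever

$$D''_{jk}=\{|Z''_{jk}+EN_{jk}-b_{jk}\mu|\le\mu^{1/2}\}$$

does. The events $D''_{jk}$ are independent. We have $|EN_{jk}-b_{jk}\mu|=(\lambda+o(1))(\mu\log j)^{1/2}$, and the variance of $Z''_{jk}$ lies between $(1-1/j)\mu$ and $2\mu$. The Berry–Esseen error $O(\mu^{-1/2})$ is negligible, so

$$P(D''_{jk})\ge j^{-\lambda^2/2-o(1)}.$$

There are $j^d$ indices at level $j$, and $\lambda^2/2<d+1$. Hence $\sum j^{-\eta}1_{D''_{jk}}=\infty$ a.s. for small $\eta>0$, and so $\sum\pi_{jk}=\infty$ a.s. $\square$

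**Proof of Theorem 1.** We verify the conditions of Lemma 3.3 for every proper $G$ and every $q:(c,\infty)\to(0,\infty)$ satisfying

$$\lim_{m\to\infty}q(m)/m=0,\qquad\limsup_{m\downarrow c}q(m)<c(\beta_{c/d}-1).\tag{3.7}$$

Put $x=c\beta_{c/d}$, and choose $c'\in(c,x)$ and $\eta>0$ with $(1-\eta)x-c'>q(c')$. Take $A$ and $T$ from Lemma 2.2, applied with

$$\omega(r)=1+x^{-1}\max\big(q(rx),\,q(rx-x+c')\big).$$

For $p\in A$ let $w^{(p)}$ give weight $c'$ to $p$ and weight $x$ to every other point of $A$. Let $W=\{w^{(p)}:p\in A\}$. Then $\min\mathcal M\ge c'>c$, and (a) holds because $I(x,x)=0$ and $I(x,c')<I(x,c)=d$.

Suppose that (b) fails for some $n$, sample and $z$. Since $G$ is proper, $\Gamma(t)=y_n(zt)/x$ agrees on $[0,1]^d$ with the d.f. of a finite measure. Each $w(t)$ equals $\kappa(t)x$ or $\kappa(t)x-x+c'$, so $\Gamma$ satisfies (2.2). By Lemma 2.2, some $t\in T$ lies above exactly one $p\in A$ and has $y_n(zt)\ge(1-\eta)x$. But then

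$$y_n(zt)-w^{(p)}(t)\ge(1-\eta)x-c'>q(c')=q(w^{(p)}(t)),$$

a contradiction. Hence (b) holds.

Since $\nu>0$, the function $q(m)=\lambda m^{1-\nu}$ satisfies (3.7) for every $0<\lambda<c^\nu(\beta_{c/d}-1)$. Lemma 3.3 now gives the lower bound corresponding to the first term of (1.2), and Theorem 2 gives the one corresponding to the second. Together with the upper bound for $(F_n)$, this proves (1.3). $\square$

**Proofs of the corollaries.** Corollary 1.1 follows from the two theorems, (1.5) and $R_{\nu,c}((F_n))=K_{\nu,c}$.

In Corollary 1.2 the assertion about $F^*$ is contained in (3.3) and Inequality 2.3. For the other assertion, suppose that $R_{0,c}(G)<\lambda<\beta_{c/d}-1$. For $m>c$ put

$$c_m=(c+m)/2,\qquad q(m)=m\min\big(\lambda,\,R_{0,c_m}(G)+1/m\big).$$

Then (3.7) holds, and $q(m)/m>R_{0,c_m}(G)$. Use the preceding proof and (3.4), with $\varepsilon$ so small that $m-\varepsilon\ge c_m$ and $(q(m)-\varepsilon)/(m+\varepsilon)>R_{0,c_m}(G)$ for all $m\in\mathcal M$. We obtain an $F$ under which, a.s., $\Lambda_{0,c_m}(G,F)>R_{0,c_m}(G)$ for one of the finitely many $m\in\mathcal M$. This contradicts the definition of $R$.

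For Corollary 1.3, choose $c\in(0,1)$ so small that $m\le c$ and $I(x,m)\le d+1$ imply $x\le d/3$. By (3.1), eventually $F_n^*=0$ on $\{0<m_n\le c\}$, where the weighted error is then $m_n^{1/2}\le1$. Hence $R_{1/2,0}(F^*)=R_{1/2,c}(F^*)=(2(d+1))^{1/2}$, and $F^*$ is proper for $d\le2$. If $d\ge3$ and $G$ is proper, Theorem 1 gives $R_{1/2,0}(G)\ge c^{1/2}(\beta_{c/d}-1)$ for every $c>0$. By Inequality 2.3 the right side tends to $\infty$ as $c\downarrow0$. $\square$
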